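# HELLY'S THEOREM AND FIXED-DIMENSIONAL CONVEX PROGRAMMING IN DETERMINISTIC LINEAR TIME

Claude

*Autonomous unpublished manuscript*

Suppose that $n$ convex sets in $\mathbb R^d$ are accessible only through an oracle which, given at most $d+1$ of them, returns an arbitrary common point or reports that there is none. We give a deterministic algorithm which finds a point common to all the sets, or at most $d+1$ sets without a common point, using $d^{O(d)}n$ oracle calls and real arithmetic operations. The earlier algorithm of Avis and Houle uses $O(n^{d+1})$ calls. It follows that convex and quasiconvex programs of fixed dimension can be solved deterministically with $O(n)$ calls to a solver for $d+1$ constraints and $O(n)$ further operations. No assumption is made on the description or VC-dimension of the constraints. Two variations concern larger oracle calls and integer variables.

*Key words:* Convex programming, Helly's theorem, derandomization, linear-time algorithm.

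## 1. Introduction

Megiddo [21] showed that linear programs in a fixed number $d$ of variables can be solved in time linear in the number $n$ of constraints. Dyer and Frieze [13] brought Clarkson's random sampling method [10] to this problem and obtained expected time $d^{(3+o(1))d}n$. They also asked how reliable a linear bound of this kind can be made, and reduced the probability of exceeding it to $\exp(-\Omega(n^{1/2-\varepsilon}))$.

Later randomized algorithms showed that the constraints need not be linear. Expected linear time is attainable for convex programs, quasiconvex programs and other "LP-type" problems, provided that small subproblems can be solved and their solutions tested against a constraint [1, 3, 4, 11, 20].

Deterministic algorithms have needed more. Dyer [12] treats a particular class of convex programs. The derandomization of Chazelle and Matoušek [9] (see also [8]) requires the sets of violated constraints to form a system of bounded VC-dimension, together with a procedure for listing its traces. Arbitrary convex constraints do not satisfy this condition, even in the plane. For planar convex programs, Chan [7] gave a deterministic algorithm using $O(n\log n)$ primitive operations.

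We show that, in every fixed dimension, linear time requires neither randomization nor these extra assumptions. A solver for $d+1$ constraints, which returns the coordinates of its solution, is enough (Theorem 3.2).

This follows from a linear-time form of Helly's theorem (Theorem 3.1), in the oracle model of Avis and Houle [6]. Their algorithm makes $O(n^{d+1})$ calls, and we know of no better published bound in that model. The oracle is weaker than the one used by the randomized algorithms, since it may return *any* common point of the sets named. For example, assign to each small index set $I$ its own point $p_I$ on a circle, and let the $i$th set be the convex hull of the $p_I$ with $i\in I$. The answer $p_I$ then violates every constraint outside $I$, however $I$ was chosen.

Our method is to make each set contain an $\varepsilon$-net for the collection of all answers received. A sufficiently central point of this collection then lies in every set. Three ingredients come from earlier work:

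- the decomposition of an arrangement into simplices used in [10, 13];
- the combination of geometric partitions with expanders, as in the overlap theorems of Fox, Gromov, Lafforgue, Naor and Pach [15] (see [2] for expanders in linear programming);
- Clarkson's doubling of weights [11].

Together these give $O(n\log n)$ calls. The new step removes the logarithm. The few sets which resist are passed to a recursive copy of the algorithm, and its calls are placed inside calls which the outer copy was making anyway. Frederickson's selection algorithm for heaps [16] was a useful one-dimensional analogy.

Throughout, $d\ge2$, and we count arithmetic operations and comparisons on a real RAM. Implied constants are absolute unless $d$ is said to be fixed. We claim no bound on bit complexity, and no improvement for explicitly given linear constraints. Abstract LP-type problems, which have no coordinates, are not covered.

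## 2. The net problem

Let $C_1,\dots,C_n\subseteq\mathbb R^d$ be convex, and not necessarily closed or bounded. An *oracle of width $w$ and yield $v$* accepts a nonempty list of at most $w$ indices. It returns $v$ points, not necessarily distinct, each lying in all the sets listed. Its answers may depend on the earlier calls in any way.

All halfspaces will be open. For a finite multiset $P$ of points, $P(h)$ denotes the proportion of $P$ in the halfspace $h$. A finite set $Y\subseteq\mathbb R^d$ is an *$\varepsilon$-net* for $P$ if it meets every $h$ with $P(h)>\varepsilon$. We do not require $Y\subseteq P$, and the empty set is a $1$-net. Taking unions of nets gives the following rule.

**Averaging rule.** *Let $P$ be the union of equally large multisets $P_1,\dots,P_R$. If a set contains an $\varepsilon_j$-net for each $P_j$, then it contains an $(\varepsilon_1+\dots+\varepsilon_R)/R$-net for $P$.*

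The problem of this section is to choose the calls so that every $C_i$ contains an $\varepsilon$-net for the multiset of all points returned. We use three known results.

**(A)** (Chazelle and Matoušek [9].) A linear program with $N$ constraints in $O(d)$ variables can be solved deterministically in $d^{O(d)}N$ operations. Given a multiset $P$ in $\mathbb R^d$ and $0<\varepsilon\le\frac12$, one can find deterministically, in $(d/\varepsilon)^{O(d)}|P|$ operations, a submultiset $A$ of size at most $(d/\varepsilon)^{O(1)}$ such that $|A(h)-P(h)|\le\varepsilon$ for all $h$.

**(B)** Given at most $m$ hyperplanes and an integer $r\ge2$, any $d$-simplex is a union of at most $Q=(dr)^{O(d)}$ simplices of dimension $d$, the interior of each being met by at most $m/r$ of the hyperplanes. This is obtained by triangulating the arrangement of a sample of $(dr)^{O(1)}$ hyperplanes; see [10], Lemmas 2.1 and 4.1 of [13], and [14]. We need it only in the analysis.

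**(C)** (See [19, Theorems 8.2 and 3.6].) For each square $m$ there is an $8$-regular multigraph $\Gamma$ on $m$ vertices, constructible in $O(m)$ operations, whose nontrivial normalized eigenvalues have modulus at most $5\sqrt2/8$. In a regular graph with corresponding bound $\lambda$, a random walk of $\ell$ steps from a uniform start stays within a given set of density $\beta$ with probability at most $(\beta+\lambda)^\ell$.

The first lemma produces a small net which lies in the convex hull of every better net.

**Lemma 2.1.** *Let $P$ be a nonempty finite multiset and $0<\varepsilon<1/(2d+2)$. In $(d/\varepsilon)^{O(d)}|P|$ operations we can compute a nonempty set $X=\operatorname{core}(P,\varepsilon)$ such that*

(i) *$X$ is a $(2d+1)\varepsilon$-net for $P$;*

(ii) *$X\subseteq\operatorname{conv}Y$ for every $\varepsilon$-net $Y$ for $P$;*

(iii) *$|X|\le(d/\varepsilon)^{\kappa d}$, where $\kappa$ is an absolute integer constant.*

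**Proof.** Take $A$ from (A). Call a halfspace $g$ *light* if $A(g)\le2\varepsilon$, and put
$$
D=\bigcap_{g\text{ light}}\operatorname{conv}(A\setminus g). \tag{2.1}
$$
Only finitely many different sets occur here.

Let $Y$ be an $\varepsilon$-net for $P$. If $x\notin\operatorname{conv}Y$, some halfspace $g$ contains $x$ and misses $Y$. Then $P(g)\le\varepsilon$, so $g$ is light. Since $\operatorname{conv}(A\setminus g)$ misses $g$, we have $x\notin D$. Thus $D\subseteq\operatorname{conv}Y$.

Now let $h$ be a halfspace with $A(h)>2d\varepsilon$. No $d$ light halfspaces cover $A\cap h$, and no $d+1$ light halfspaces cover $A$. By Helly's theorem, $\operatorname{conv}(A\cap h)$ meets $D$. Form $X$ by choosing a point of this intersection for each distinct trace $A\cap h$ with $A(h)>2d\varepsilon$. The whole of $A$ is such a trace, so $X$ is nonempty.

Property (ii) holds because $X\subseteq D$. If $P(h)>(2d+1)\varepsilon$, then $A(h)>2d\varepsilon$, and the point chosen for $A\cap h$ lies in $h$. This proves (i). There are at most $(|A|+1)^{d+1}$ traces, which proves (iii).

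The traces can be listed by inserting the points of $A$ one at a time and testing separability by linear programming. Inequalities for each convex hull are found by trying all subsets of at most $d$ points, working within its affine hull. Each point of $X$ is then found by a linear program with $d$ variables and $(d/\varepsilon)^{O(d)}$ constraints. The time bound follows from (A). □

We next need a substitute for random samples. Consider a sequence of lists of elements of $[m]=\{1,\dots,m\}$. Suppose that halfspaces $h_s$ are attached to some of the $s\in[m]$, and put $h_s=\emptyset$ for the rest. A list $G$ is *sound* for this assignment if the following holds for every point $p$ off the bounding hyperplanes:
$$
p\notin\bigcup_{s\in G}h_s\quad\Longrightarrow\quad|\{s:p\in h_s\}|\le 2m/r .
$$
The sequence is an *$r$-design* if, for every assignment, the proportion of unsound lists is at most $1/r$.

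**Lemma 2.2.** *For each integer $r\ge2$ there are $c\le(dr)^{O(1)}$ and a power of four $b\le(dr)^{O(d)}$ with the following property. For every power of four $m\ge4$, an $r$-design of $bm$ lists of length $c$ can be constructed in $(dr)^{O(d)}m$ operations.*

**Proof.** We use a standard hitting construction (see [17]). Let $\Gamma_1$ be a power of $\Gamma$ with eigenvalue bound $1/(2r)$ and degree $r^{O(1)}$. Let $\Gamma_2=\Gamma^{12}$, whose eigenvalue bound is less than $\frac14$. Take the least $\ell$ with $2^\ell\ge rQ$. For each walk of $\ell$ steps in $\Gamma_2$, form the list of all $\Gamma_1$-neighbours of its vertices. This gives $b=8^{12\ell}$, and $c$ is as claimed.

Let $Z\subseteq[m]$ have density $\rho\ge1/r$. The proportion of the $\Gamma_1$-neighbours of a random vertex which lie in $Z$ has mean $\rho$ and variance at most $\rho/(2r)^2$. By Chebyshev's inequality, at most a quarter of the vertices have no neighbour in $Z$. By (C), the proportion of lists missing $Z$ is at most $2^{-\ell}$.

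Fix an assignment of halfspaces. Choose one point from each open cell of the arrangement of their boundaries. It suffices to check soundness at these points. Enclose them in a simplex and apply (B). For each resulting simplex $\Delta$, put
$$
Z_\Delta=\{s:\operatorname{int}\Delta\subseteq h_s\}.
$$
Let $p\in\Delta$ be a chosen point. Since $p$ is on no boundary, $s\in Z_\Delta$ implies $p\in h_s$. Conversely, if $p\in h_s$, then either $s\in Z_\Delta$ or the boundary of $h_s$ meets $\operatorname{int}\Delta$. Hence
$$
Z_\Delta\subseteq\{s:p\in h_s\},\qquad|\{s:p\in h_s\}|\le|Z_\Delta|+m/r. \tag{2.2}
$$
A list is therefore sound if it meets every $Z_\Delta$ of size at least $m/r$. The proportion of lists which do not is at most $Q2^{-\ell}\le1/r$. □

From now on, $t$ is a power of four with
$$
t\ge Kd^3, \tag{2.3}
$$
where $K$ is a sufficiently large absolute constant. The implied constants in this section do not depend on $K$. Apply Lemma 2.2 with $r=t^4$, and write
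$$
c=c(t)\le t^{O(1)},\qquad B=B(t)=4b\le t^{O(d)},\qquad R=R(t)=4t^2 .
$$
Both $B$ and $R$ are powers of four.

Let $k$ be a power of four, and let $S$ be a nonempty set of at most $k$ indices, with positive weights $\omega_i$. A *round* consists of the following steps.

*Step 0.* Put $m=4k$. Label the positions $s\in[m]$ by indices $i(s)\in S$, giving each index $i$ at least $k\omega_i/\omega(S)$ positions. Rounding these numbers up uses at most $2k$ positions, and the others are labelled arbitrarily.

*Step 1.* Construct the $t^4$-design on $[m]$, and replace positions by their labels. This gives lists $G_1,\dots,G_{Bk}$ of indices.

*Step 2.* For each $j$, obtain $v$ points lying in all the sets listed in $G_j$. Let $P$ be the multiset of all these points. Let $Y_i$ consist of the points obtained for lists containing $i$.

*Step 3.* Compute $X=\operatorname{core}(P,t^{-2})$. Index $i$ *passes* if $X\subseteq\operatorname{conv}Y_i$, and *fails* otherwise.

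It will be important that Step 2 says nothing about how the points are obtained.

**Lemma 2.3.** *If $i$ passes, then $C_i$ contains a $(1/t)$-net for $P$. The failing indices have total weight at most $\omega(S)/(4t)$. Apart from obtaining the points, a round takes $t^{O(d)}v$ operations per list.*

**Proof.** If $i$ passes, then $X\subseteq C_i$ by convexity. The first assertion follows from Lemma 2.1(i), since $2d+1\le t$.

If $i$ fails, then $Y_i$ is not a $t^{-2}$-net, by Lemma 2.1(ii). So there is a halfspace $g_i$ missing $Y_i$ with $P(g_i)>t^{-2}$. By shrinking it slightly, we may suppose that its boundary misses $P$. Let $F$ be the set of positions whose labels fail, and attach $h_s=g_{i(s)}$ to each $s\in F$.

A point obtained for a list lies in none of the halfspaces attached to the positions of that list. If the list is sound, the point therefore lies in at most $2m/t^4$ of the $h_s$. Unsound lists supply at most a proportion $t^{-4}$ of $P$. Counting incidences in two ways gives
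$$
|F|\,t^{-2}\le\sum_{s\in F}P(h_s)\le3m\,t^{-4}.
$$
By Step 0, the proportion of the weight which fails is at most $|F|/k\le12/t^2\le1/(4t)$.

Finally, $x\notin\operatorname{conv}Y_i$ if and only if the inequalities $a\cdot(y-x)\le-1$ $(y\in Y_i)$ have a solution $a\in\mathbb R^d$. Since $\sum_i|Y_i|\le cvBk$, the time bound follows from (A) and Lemmas 2.1 and 2.2. □

We repeat the round with changing weights.

> **SWEEP$(t,k,S)$**
> give each index in $S$ weight $1$;
> **repeat** $R$ times: perform a round, and double the weight of every index which fails.

This procedure issues exactly $RBk$ lists. Call an index *overdue* once it has failed $4t$ times.

**Lemma 2.4.** *At most $2^{-t}|S|$ indices become overdue. If $|S|<2^t$, then every $C_i$ with $i\in S$ contains a $(2/t)$-net for the multiset of all points obtained during* SWEEP.

**Proof.** The final total weight is at most $|S|(1+1/(4t))^{R}\le|S|e^t$. An overdue index has weight at least $2^{4t}$, and $e^t2^{-4t}\le2^{-t}$. This proves the first assertion.

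If $|S|<2^t$, no index becomes overdue, so each fails in fewer than $4t=R/t$ rounds. Now use Lemma 2.3 and the averaging rule. □

To deal with the overdue indices we use a larger parameter. Put
$$
v'=t^{2\kappa d},\qquad t'=t^2v',
$$
and write $c',B',R'$ for $c(t'),B(t'),R(t')$. Define
$$
k^*=\frac{2^t}{RR'B'} .
$$
Both $c'$ and $RR'B'$ are at most $t^{O(d^2)}$. Hence, by (2.3),
$$
2c'\le2^{t/2}\le k^*<2^t . \tag{2.4}
$$
Since $t$ is even, $k^*$ is a power of four.

We can now simulate a much wider oracle by means of lists of length $c$.

> **Oracle $\mathcal O'$**
> let $S^*$ be the set of at most $2c'$ indices in the call;
> run SWEEP$(t,k^*,S^*)$, and let $P^*$ be the multiset of points obtained;
> return $\operatorname{core}(P^*,2/t)$, repeating points to bring their number to $v'$.

The core has at most $v'$ points, by Lemma 2.1(iii). By (2.4) and Lemma 2.4, each $C_i$ with $i\in S^*$ contains a $(2/t)$-net for $P^*$. By Lemma 2.1(ii) it therefore contains the core. So, provided that its lists are answered as Step 2 requires, $\mathcal O'$ is an oracle of width $2c'$ and yield $v'$. Each call to it issues exactly $RBk^*$ lists.

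The main procedure is given an oracle $\mathcal O$ of width $2c$. Half of this width is used for its own lists, and half for the lists issued by $\mathcal O'$.

> **NET$(t,k,S,\mathcal O)$**
> Run SWEEP$(t,k,S)$. In each round, let $T$ be the set of indices overdue at the start of that round, and carry out Step 2 as follows.
>
> **If** $T=\emptyset$, submit each $G_j$ to $\mathcal O$.
>
> **Otherwise** start a fresh run of NET$(t',2^{-t}k,T,\mathcal O')$. Let $H_1,H_2,\dots$ be the successive lists issued by $\mathcal O'$ during this run. When $H_j$ is issued, submit $G_j\cup H_j$ to $\mathcal O$, and use the points returned as the answer to both $G_j$ and $H_j$.

**Lemma 2.5.** *Let $t$ and $k$ be powers of four, with $t$ satisfying (2.3). Let $1\le|S|\le k$, and let $\mathcal O$ have width $2c$ and yield $v$. Then* NET *is well defined, and*

(a) *it makes exactly $RBk$ calls to $\mathcal O$;*

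(b) *every $C_i$ with $i\in S$ contains a $((4d+4)/t)$-net for the multiset of all points returned by $\mathcal O$;*

(c) *if $v\le t$, it performs at most $t^{O(d)}k$ operations outside $\mathcal O$.*

**Proof.** We prove (a) and (b) by induction on $k$, simultaneously for all $t$ and $\mathcal O$.

Consider a round with $T\ne\emptyset$. Lemma 2.4 gives $1\le|T|\le2^{-t}k$. Thus $2^{-t}k$ is a power of four smaller than $k$, and the induction hypothesis applies to the inner run. That run makes $L=R'B'2^{-t}k$ calls to $\mathcal O'$. The number of lists $H_j$ is therefore
$$
R'B'2^{-t}k\cdot RBk^*=Bk,
$$
which is exactly the number of lists $G_j$. So every round makes $Bk$ calls to $\mathcal O$, whether or not $T$ is empty. This proves (a).

Still supposing $T\neq\emptyset$, let $P$ be the multiset returned by $\mathcal O$ in this round. It is the union of equally large multisets $P^*_1,\dots,P^*_L$, one for each call to $\mathcal O'$. Let $X_1,\dots,X_L$ be the answers to these calls, and let $P'$ be their multiset union. Thus $|P'|=v'L$.

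Fix $i\in T$. By induction, $C_i$ contains a $((4d+4)/t')$-net $Y$ for $P'$. Let $h$ be a halfspace missing $Y$. The number of points of $P'$ in $h$ is at most
$$
\frac{4d+4}{t'}\,v'L\le\frac Lt .
$$
Hence $h$ meets at most $L/t$ of the sets $X_l$. If it misses $X_l$, then $P^*_l(h)\le(4d+2)/t$, by Lemma 2.1(i). It follows that $P(h)\le(4d+3)/t$. We have shown that $C_i$ contains a $((4d+3)/t)$-net for every round at whose start $i$ is overdue.

Now take any $i\in S$. Among the rounds at whose start it is not overdue, it fails in at most $4t=R/t$. For each of the others among these, $C_i$ contains a $(1/t)$-net, by Lemma 2.3. The averaging rule gives (b).

For (c), let $t_0=t$ and $t_{j+1}=t_j'$ be the parameters at successive depths of the recursion. Let $N_j$ be the total number of calls which runs of NET at depth $j$ make to their oracles. Then $N_0=RBk$. Each call at depth $j+1$ occupies at least $2^{t_j/2}$ calls at depth $j$, by (2.4), and different calls occupy disjoint sets of them. Hence
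$$
N_{j+1}\le2^{-t_j/2}N_j\le2^{-t_j/2}N_0 .
$$
Charge to depth $j$ the rounds of NET at that depth, together with the rounds and final cores of the simulations whose lists it carries. The yield at depth $j$ is at most $t_j$. By Lemmas 2.1 and 2.3, the charge is at most $t_j^{O(d)}N_j$. Also $t_{j+1}^{O(d)}=t_j^{O(d^2)}\le2^{t_j/4}$, by (2.3). The total is therefore at most
$$
N_0\Bigl(t^{O(d)}+\sum_{j\ge0}2^{-t_j/4}\Bigr)\le t^{O(d)}k. \qquad\square
$$

## 3. Application to Helly's theorem and convex programming

An *enquiry* names at most $d+1$ of the sets $C_i$. The reply is either a common point of these sets or the statement that they have none. A reply of the second kind ends the computation, so in describing the algorithm we suppose that none occurs.

> **Helly Algorithm**
> let $t$ and $k$ be the least powers of four with $t\ge Kd^3$ and $k\ge n$;
> use enquiries to simulate an oracle $\mathcal O$ of width $2c(t)$ and yield $1$;
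> run NET$(t,k,[n],\mathcal O)$, and let $P$ be the multiset of points returned by $\mathcal O$;
> output a point of $\operatorname{core}(P,(4d+4)/t)$.

**Theorem 3.1.** *Let $C_1,\dots,C_n\subseteq\mathbb R^d$ be convex sets, accessible through enquiries. The Helly Algorithm finds either a point of $\bigcap_iC_i$ or at most $d+1$ of the sets with empty intersection. It is deterministic, and uses $d^{O(d)}n$ enquiries and operations.*

**Proof.** Put $\varepsilon=(4d+4)/t$, which is less than $1/(2d+2)$. By Lemma 2.5(b), each $C_i$ contains an $\varepsilon$-net for $P$. By Lemma 2.1(ii) and convexity, it contains the output.

Since $t=O(d^3)$ and $k<4n$, there are $d^{O(d)}n$ calls to $\mathcal O$, each of width $d^{O(1)}$. By Lemma 3.1 below, each costs $d^{O(d)}$ enquiries and operations. The remaining work is bounded by Lemmas 2.5(c) and 2.1. □

The simulation is the method of Avis and Houle [6], applied to a number of sets depending only on $d$. We include a proof for completeness.

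**Lemma 3.1.** *A call of width $w$ and yield $1$ can be answered with at most $w^{d+1}$ enquiries and $O(d^3w^{d+1})$ operations, unless an enquiry reports an empty intersection.*

**Proof.** Suppose that we have $d+2$ convex sets and $d+2$ points, the $a$th point lying in all the sets except possibly the $a$th. A Radon partition of the points can be found in $O(d^3)$ operations. A common point of the hulls of its two parts lies in every set, since for each $a$ one of the parts omits the $a$th point.

Let the sets in the call be $C_1,\dots,C_w$, and put $E_j=C_1\cap\dots\cap C_j$. For each $j\le w$ and each $J=(J_1,\dots,J_d)\in[w]^d$, we compute a point
$$
q(j,J)\in E_j\cap C_{J_1}\cap\dots\cap C_{J_d}.
$$
For $j=1$ this takes one enquiry. To find $q(j+1,J)$, apply the first paragraph to $E_j,C_{j+1},C_{J_1},\dots,C_{J_d}$. The point which may omit $E_j$ is supplied by an enquiry. The other $d+1$ points have the form $q(j,J')$ and are already known. Any $q(w,J)$ answers the call. □

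The dependence on $n$ in Theorem 3.1 is optimal, since a set which is never named might be empty.

The points in the replies are essential. Let $d+1$ of the sets be the facets of a simplex, and let the rest be the whole simplex. Only one enquiry then has a negative reply. So, if replies were merely "yes" or "no", a deterministic algorithm would need all $\binom n{d+1}$ enquiries to establish that the intersection is nonempty.

We turn to optimization. A function $f:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is *quasiconvex* if all the sets $\{x:f(x)\le\lambda\}$ are convex. Given such functions $f_1,\dots,f_n$, write $f_I=\max_{i\in I}f_i$. The quasiconvex programming problem [4] is to minimize $f_{[n]}$.

**Theorem 3.2.** *Let $f_1,\dots,f_n$ be quasiconvex. Suppose that a solver, given $I\subseteq[n]$ with $1\le|I|\le d+1$, returns a point $p_I\in\mathbb R^d$. With $d^{O(d)}n$ calls to the solver and $d^{O(d)}n$ operations, we can find deterministically a point $x$ such that*
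$$
f_{[n]}(x)\le\max_I f_I(p_I), \tag{3.1}
$$
*where the maximum is over the calls made. In particular:*

(a) *if each $p_I$ minimizes $f_I$, then $x$ minimizes $f_{[n]}$, and one of the subproblems solved has the same optimal value as the whole problem;*

(b) *if $f_I(p_I)\le\inf f_I+\delta$ for each call, then $f_{[n]}(x)\le\inf f_{[n]}+\delta$.*

**Proof.** Run the Helly Algorithm, replying to the enquiry $I$ with $p_I$. These are valid replies for the sets $C_i=\mathbb R^d$, so the algorithm stops within the stated bounds and outputs a point $x$.

Let $\lambda$ be the right side of (3.1). The same replies are valid for the convex sets $C_i=\{y:f_i(y)\le\lambda\}$. The algorithm sees nothing but the replies, so by Theorem 3.1 its output lies in all these sets. This proves (3.1). Both (a) and (b) follow, because $\inf f_I\le\inf f_{[n]}$. □

To minimize a convex function $f$ subject to convex constraints $x\in C_i$, let $f_i$ equal $f$ on $C_i$ and $+\infty$ elsewhere. Part (a) applies whenever the feasible subproblems with at most $d+1$ constraints attain their minima, for instance when the $C_i$ are compact and $f$ is continuous. For an infeasible subproblem the solver may return any point. Minimizers need not be unique, and no violation tests are used. By (b), errors in the subproblems' objective values do not accumulate.

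## 4. Two variations

The number of enquiries in Theorem 3.1 is exponential in $d$ for two reasons: the simulation in Lemma 3.1, and the size of the design in Lemma 2.2. The first disappears if the oracle accepts polynomially many sets. The second can be removed by a counting argument, if we give up the explicit construction.

**Lemma 4.1.** *For each integer $r\ge2$ there are $c\le(dr)^{O(1)}$ and a power of four $b\le(dr)^{O(1)}$ such that, for every $m$, there exists an $r$-design on $[m]$ of $bm$ lists of length $c$.*

**Proof.** Call a family of subsets of $[m]$ a *test* for an assignment of halfspaces if every list meeting all its members of size at least $m/r$ is sound. We claim that, for some integer $a\le(dr)^{O(1)}$ independent of $m$, there is a collection of at most $2^{am}$ families which contains a test for every assignment, each family having at most $2^a$ members.

Let $V=(d+1)Q$, where we may take $Q\ge2$. First suppose that $m\ge V$. By (2.2), the sets $Z_\Delta$ form a test. Repeating simplices if necessary, this family is determined by the signs of $m$ affine functions at $V$ vertices. (A negative constant function represents $h_s=\emptyset$.) These are the signs of $mV$ quadratic polynomials in $(d+1)m+dV$ variables.

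Now $N$ polynomials of degree at most two in $\nu\le N$ variables have at most $(O(N/\nu))^\nu$ sign patterns [22]. There are therefore at most $(O(V))^{(2d+1)m}$ possible families, and each has at most $Q$ members.

Next suppose that $m<V$. Perturb the hyperplanes into general position, by so little that every open cell survives. The sets $\{s:p\in h_s\}$, as $p$ ranges over the open cells of the perturbed arrangement, form a test for the original assignment. This test has at most $(m+1)^d\le V^d$ members. It is determined by the set of positions used and the combinatorial type of the oriented arrangement. There are at most $(m+1)^{O(d^2m)}\le V^{O(d^2m)}$ possibilities for these [18]. This proves the claim in both cases.

Put $c=r(a+2r)$, and let $b$ be the least power of four exceeding $a$. Choose $bm$ lists of length $c$, with all entries independent and uniform. For a fixed family, the probability that a given list misses some member of size at least $m/r$ is at most $2^ae^{-c/r}\le2^{-2r}$. The probability that more than $bm/r$ lists do so is at most
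$$
2^{bm}\bigl(2^{-2r}\bigr)^{bm/r}=2^{-bm}.
$$
Since $2^{am}2^{-bm}<1$, some choice of lists is an $r$-design. □

**Theorem 4.1.** *There is a polynomial $w(d)$ with the following property. Suppose that an oracle returns a common point of any $w(d)$ or fewer of the convex sets $C_1,\dots,C_n\subseteq\mathbb R^d$, or reports that there is none. Then there is a deterministic strategy which makes $d^{O(1)}n$ calls and finds either a point of $\bigcap_iC_i$ or at most $w(d)$ sets with empty intersection. Only oracle calls are counted here.*

**Proof.** Use the designs of Lemma 4.1 in Step 1, enlarging $K$ if necessary. The proofs of Lemma 2.5(a) and (b) are unchanged. Run the Helly Algorithm with the given oracle as $\mathcal O$. Since $t=O(d^3)$, the numbers $c$, $B$ and $R$ are now all at most $d^{O(1)}$. There are $RBk\le d^{O(1)}n$ calls, each of width $2c$. □

Our second variation requires the point to belong to a prescribed set $M\subseteq\mathbb R^d$. Say that $M$ has *Helly number* at most $\eta$ if a finite family of convex sets has a common point in $M$ whenever every $\eta$ or fewer of them do. For $M=\mathbb Z^a\times\mathbb R^{d-a}$ one may take $\eta=2^a(d-a+1)$; see [5].

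An *$M$-enquiry* names at most $\eta$ of the sets. It returns a common point in $M$, or reports that there is none. We also need a routine which finds a point of $M$ in an explicitly given polytope known to contain one.

**Theorem 4.2.** *Fix $d$ and $\eta$, and let $M\subseteq\mathbb R^d$ have Helly number at most $\eta$. Given $n$ convex sets accessible through $M$-enquiries, we can find deterministically either a common point in $M$, or at most $\eta$ sets having no common point in $M$. This takes $O(n)$ $M$-enquiries, $O(n)$ operations, and $O(n)$ calls to the routine, each on a polytope with $O(1)$ inequalities.*

**Proof.** We may suppose that no $M$-enquiry has a negative reply. To answer a call of bounded width, enquire about every nonempty subfamily of at most $\eta$ of its sets. Let $K_i\subseteq C_i$ be the convex hull of the replies involving $i$. Any $\eta$ or fewer of the $K_i$ share a point of $M$. Hence they all do, and the routine finds such a point. This gives an oracle $\mathcal O$ of yield $1$ whose answers lie in $M$.

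Choose a constant power of four $t$ satisfying (2.3), such that $\varepsilon=(4d+4)/t<1/(2\eta)$. Run NET as before. The points returned by the simulated oracles deeper in the recursion need not lie in $M$, but the multiset $P$ returned by $\mathcal O$ does.

Form $A\subseteq P$ and the polytope $D$ of (2.1). No $\eta$ light halfspaces cover $A$, so any $\eta$ or fewer of the sets $\operatorname{conv}(A\setminus g)$ share a point of $M$. Hence $D$ meets $M$, and one more call to the routine finds $x\in D\cap M$.

By the proof of Lemma 2.1, $D$ lies in the convex hull of every $\varepsilon$-net for $P$. Lemma 2.5(b) now shows that $x$ lies in every $C_i$. The bounds follow from Lemma 2.5(a) and (c). □

The proof of Theorem 3.2 applies equally to this algorithm. Thus a mixed-integer convex program of fixed dimension, whose feasible subproblems attain their minima, reduces deterministically to $O(n)$ mixed-integer problems with a bounded number of constraints each.
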